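# Strong Convergence of the Diagonal Gradient Scheme for Data of Finite Slack Rank, and a Threshold for the Penalty Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** The diagonal gradient scheme minimizes a smooth convex function over the minimizers of another one in a Hilbert space. Under standard step size and summability hypotheses, it is known to converge weakly, and strongly if the objective is strongly convex. We keep these hypotheses, imposing summability at a single normal vector only. We prove strong convergence, with finite quadratic variation, when both functions have *finite slack rank* and the penalization parameters are nondecreasing and comparable to their running weighted mean. The class contains all finite sums of differentiable convex functions of one linear form and of differentiable nondecreasing convex functions of convex polynomials. If instead the ratio of the mean to the current parameter tends to zero, strong convergence fails for a quadratic program with linear equality constraints and two linear inequalities. For parameters of order $n^q$ with inversely proportional step sizes, the threshold is therefore $q=1$.

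**Keywords** Convex optimization · Hierarchical minimization · Exterior penalization · Strong convergence · Nonnegative rank

## 1 Introduction

This paper studies norm convergence of the *diagonal gradient scheme* (DGS) of Peypouquet [1]. The scheme minimizes a convex function $\Phi$ over the minimizers of a convex function $\Psi$ by taking gradient steps of size $\lambda_n$ on $\Phi+\beta_n\Psi$. Theorem 2.1 in [1] gives weak convergence to a solution, and strong convergence when $\Phi$ is strongly convex.

Our main result gives strong convergence without strong convexity, compactness or uniqueness of the solution. Besides the hypotheses of [1], it uses two assumptions. The first is a structural property of $\Phi$ and $\Psi$, which we call finite slack rank. The second is that $(\beta_n)$ is nondecreasing and that the ratios

$$\mu_n:=\frac{\sum_{k\le n}\lambda_k\beta_k}{\beta_n\sum_{k\le n}\lambda_k}$$

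stay away from zero. Neither assumption can simply be dropped. If $\mu_n\to0$, strong convergence fails for some quadratic program, under the form of the summability hypothesis used here. Moreover, a convex quadratic plus finitely many convex functions of *one* linear form has finite slack rank, whereas a single convex function of *two* linear forms can destroy strong convergence.

The scheme discretizes a system of Attouch and Czarnecki [2]. Its forward–backward extension [3] converges strongly under strong convexity, strong monotonicity or inf-compactness. The last condition cannot hold for a continuous function on an infinite-dimensional space. The recent diagonal methods in [4, 5] come with rates and weak convergence, while [6] modifies the dynamics by a Tikhonov term. To our knowledge, no general strong convergence theorem for (DGS) covering degenerate quadratic programs was available.

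Some structure is needed even without penalization, as the examples in [7–9] show. The classical remedy is symmetry, due to Bruck [10]; see [11] for time-dependent potentials. Linearity is exploited in [12, 13]. Our rank-zero case adapts Bruck's argument. Inequality constraints break the symmetry, and we treat them by a dimension-free inequality, Lemma 2.2, which is the main new tool. It has the form of Sakai's inequality for products of projections [14], with different hypotheses and proof. Nonnegative factorizations of slack matrices come from Yannakakis [15]. Our counterexamples use the slow rotations of Baillon [7] and Hundal [8]. A rotation produced by increasingly stiff quadratic terms appears in [13, Proposition 2.1].

Section 2 states the results and proves convergence. Section 3 deals with errors, verification of the hypotheses and local Lipschitz constants. Applications and the two counterexamples are in Sect. 4.

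## 2 The Algorithm and Its Asymptotic Analysis

### 2.1 Preliminaries, Hypotheses and Main Results

Let $\Phi,\Psi$ be differentiable convex functions on a real Hilbert space $H$, with $\min\Psi=0$. Set $C:=\operatorname{argmin}\Psi$ and suppose that $\mathcal S:=\operatorname{argmin}_C\Phi$ is nonempty. Given positive sequences $(\lambda_n)$ and $(\beta_n)$, put $\Omega_n:=\Phi+\beta_n\Psi$ and consider

$$\text{(DGS)}\qquad x^1\in H,\qquad x^{n+1}=x^n-\lambda_n\nabla\Omega_n(x^n).$$

We assume that $\nabla\Phi$ and $\nabla\Psi$ are Lipschitz, with constants $L_\Phi,L_\Psi>0$, on a convex set $X$ containing the iterates. In [1], $X=H$. Write

$$L_n:=L_\Phi+\beta_nL_\Psi,\qquad \tau_n:=\sum_{k\le n}\lambda_k,\qquad \Delta_n:=x^{n+1}-x^n.$$

The Bregman divergence of a differentiable convex function $f$ is

$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge0 .$$

Take $\bar x\in\mathcal S$, set $p:=-\nabla\Phi(\bar x)$, and define

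$$\theta_n:=\sup_{x\in H}\{2\langle p,x-\bar x\rangle-\beta_n\Psi(x)\}=\beta_n\Big[\Psi^*\Big(\frac{2p}{\beta_n}\Big)-\sigma_C\Big(\frac{2p}{\beta_n}\Big)\Big]\ge0,$$

where $\Psi^*$ is the Fenchel conjugate and $\sigma_C$ the support function. Neither $p$ nor $\theta_n$ depends on $\bar x$. Indeed, for $x'\in\mathcal S$, optimality and convexity give $\langle p,x'-\bar x\rangle=0$. Hence $x'$ minimizes $D_\Phi(\cdot,\bar x)$, and $\nabla\Phi(x')=\nabla\Phi(\bar x)$.

We use the following hypotheses.

**H₁:** For some $K,\delta>0$ and all $n$, $\ \beta_{n+1}-\beta_n\le K\lambda_{n+1}\beta_{n+1}$ and $\frac1{\lambda_n}-\frac{L_n}2\ge K+\delta$.

**H₂:** $\sum_n\lambda_n\theta_n<\infty$.

**H₃:** $\liminf_n\lambda_n\beta_n>0$ and $\sum_n\lambda_n=\infty$.

**H₄:** $(\beta_n)$ is nondecreasing, and at least one of the following holds:

- (a) $\liminf_n\mu_n>0$.
- (b) $\limsup_n\lambda_nL_n<2$, and there is $\alpha\ge2$ such that $\sum_n\lambda_n\beta_n^{-1/(\alpha-1)}<\infty$ and, on each bounded set, $\operatorname{dist}(\cdot,C)^\alpha\le c\,\Psi$ for some $c$.

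Hypotheses H₁ and H₃ are those of [1]. Hypothesis H₂ is required there for every vector in the range of the normal cone to $C$, and here only for $p$.

**Definition 2.1** For a differentiable convex function $f$ and a point $\bar x$, let

$$R_f(x,y):=D_f(x,\bar x)+D_f(\bar x,x)+D_f(y,\bar x).$$

We say that $f$ has *finite slack rank* at $\bar x$ if, for every bounded set $B$, there are an integer $N\ge0$, a number $\kappa\ge1$ and maps $u_f,\sigma_f:B\to\mathbf R^N_+$ such that

$$u_f(x)\cdot\sigma_f(y)-\kappa R_f(x,y)\le D_f(y,x)\le\kappa\,u_f(x)\cdot\sigma_f(y)+\kappa R_f(x,y)\tag{1}$$

for all $x,y\in B$. If one can always take $N=0$, then $f$ has *slack rank zero* at $\bar x$.

The number $D_f(y,x)$ is the slack of the point $(y,f(y))$ in the tangent inequality at $x$, which explains the name. Proposition 3.2 gives many such functions.

**Theorem 2.1** *Let* H₁–H₃ *hold and let $(x^n)$ be generated by* (DGS). *Then $(x^n)$ converges weakly to a point of $\mathcal S$. The convergence is strong in each of the following cases:*

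1. *$\Phi$ is strongly convex.*
2. *$\Phi$ and $\Psi$ have finite slack rank at some $\bar x\in\mathcal S$, and* H₄ *holds.*
3. *$\Phi$ and $\Psi$ have slack rank zero at some $\bar x\in\mathcal S$, and $(\beta_n)$ is nondecreasing.*

*In case 2, the sequence also has finite quadratic variation:*

$$\sup_{n_1<n_2<\cdots}\ \sum_i\|x^{n_{i+1}}-x^{n_i}\|^2<\infty.\tag{2}$$

Weak convergence and case 1 are due to [1], whose proof uses H₂ only at $p$. The new assertions are cases 2 and 3 and the bound (2). The next result shows their limits.

**Theorem 2.2** *Let $H=\ell^2$.*

(i) *Let $L_\Phi,L_\Psi>0$, $(\lambda_n)$ and $(\beta_n)$ satisfy* H₁ *and* H₃*, with $(\beta_n)$ nondecreasing and $\mu_n\to0$. There are continuous convex quadratic forms $\Phi,Q$ and vectors $a_0,a_1$ such that, for*

$$\Psi=Q+[\langle a_0,\cdot\rangle]_+^2+[\langle a_1,\cdot\rangle]_+^2,$$

*the gradients are Lipschitz on $H$ with the given constants,* H₂ *holds, and some sequence generated by* (DGS) *does not converge strongly.*

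(ii) *Let $\Psi=0$ and $\lambda_n=\beta_n=1$. There is a function $\Phi=Q+F(\langle a_0,\cdot\rangle,\langle a_1,\cdot\rangle)$, with $Q$ a continuous convex quadratic form and $F$ convex on $\mathbf R^2$, such that* H₁–H₄ *hold with $X=H$ and some sequence generated by* (DGS) *does not converge strongly.*

The functions in (i) have finite slack rank. Consider, then, parameters satisfying H₁ and H₃ for which $(\beta_n)$ is nondecreasing and $(\mu_n)$ has a limit. They give strong convergence on all problems of finite slack rank satisfying H₂ *if and only if that limit is positive*.

### 2.2 Convergence

Fix $\bar x\in\mathcal S$ and introduce

$$V_n(y):=2[\Omega_n(y)-\Phi(\bar x)]+\theta_n,\qquad v_n:=V_n(x^n),$$

$$G_n:=2\langle\nabla\Omega_n(x^n),x^n-\bar x\rangle+\theta_n,\qquad e_n:=\langle\nabla\Omega_n(x^n)+p,x^n-\bar x\rangle.$$

Since $\nabla\Omega_n(\bar x)=-p$, we have $e_n=D_{\Omega_n}(x^n,\bar x)+D_{\Omega_n}(\bar x,x^n)$. The definition of $\theta_n$ gives

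$$V_n(y)\ge2D_\Phi(y,\bar x)+\beta_n\Psi(y)\ge0\tag{3}$$

and $2e_n\le G_n+\beta_n\Psi(x^n)$. Convexity gives $v_n\le G_n$. Therefore

$$\beta_n\Psi(x^n)\le v_n\le G_n,\qquad e_n\le G_n.\tag{4}$$

Expanding the square, and applying the descent lemma on $X$, we get

$$\|x^{n+1}-\bar x\|^2-\|x^n-\bar x\|^2+\lambda_nG_n=\|\Delta_n\|^2+\lambda_n\theta_n,\tag{5}$$

$$\Omega_n(x^{n+1})\le\Omega_n(x^n)-\Big(\frac1{\lambda_n}-\frac{L_n}2\Big)\|\Delta_n\|^2.\tag{6}$$

The first lemma follows the argument of [1].

**Lemma 2.1** *Under* H₁–H₃*, the series $\sum\|\Delta_n\|^2$ and $\sum\lambda_nG_n$ converge, $\lim\|x^n-\bar x\|$ exists, and $(x^n)$ converges weakly to a point of $\mathcal S$.*

*Proof* By (6) and H₁,

$$\Omega_{n+1}(x^{n+1})-\Omega_n(x^n)\le K\lambda_{n+1}\beta_{n+1}\Psi(x^{n+1})-(K+\delta)\|\Delta_n\|^2.\tag{7}$$

Let $\xi_n:=\Phi(x^n)+(1-K\lambda_n)\beta_n\Psi(x^n)+K\|x^n-\bar x\|^2$. Adding $K$ times (5) to (7) and using (4) yields

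$$\xi_{n+1}-\xi_n+\delta\|\Delta_n\|^2\le K\lambda_n\theta_n .$$

The sequence $(\xi_n)$ is bounded below, because $K\lambda_n<1$ and $\Phi$ has a continuous affine minorant. Hence $\sum\|\Delta_n\|^2<\infty$. Now (5) shows that $\sum\lambda_nG_n<\infty$ and that $\lim\|x^n-\bar x\|$ exists.

By (4), $\sum\lambda_n\beta_n\Psi(x^n)<\infty$, so $\Psi(x^n)\to0$ by H₃. The sequence $(\Omega_n(x^n))$ is bounded below, and so it converges by (7). Its limit is at most $\Phi(\bar x)$, since $\liminf v_n=0$. Thus all weak cluster points of $(x^n)$ lie in $\mathcal S$. As the distance to each point of $\mathcal S$ converges, Opial's lemma [16] gives weak convergence. □

The next lemma concerns arbitrary finite sequences.

**Lemma 2.2** *For every integer $N\ge0$ and every $\kappa\ge1$ there is a constant $C_N=C_N(\kappa)$ with the following property. Suppose that $z_0,\dots,z_n\in H$, numbers $\ell_k\ge\|z_{k+1}-z_k\|^2$ and vectors $u_k,\sigma_m\in\mathbf R^N_+$ satisfy*

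$$u_k\cdot\sigma_m-\ell_k\le\|z_k-z_m\|^2-\|z_{k+1}-z_m\|^2\le\kappa\,u_k\cdot\sigma_m+\ell_k\tag{8}$$

*for $0\le k<m\le n$. Then $\|z_0-z_n\|^2\le C_N\sum_{k<n}\ell_k$.*

*Proof* Put $L(s,t):=\sum_{s\le k<t}\ell_k$ and $U(s,t):=\sum_{s\le k<t}u_k$. Summing (8) gives, for $s<t\le m$,

$$U(s,t)\cdot\sigma_m-L(s,t)\le\|z_s-z_m\|^2-\|z_t-z_m\|^2\le\kappa\,U(s,t)\cdot\sigma_m+L(s,t).\tag{9}$$

In particular $C_0=1$ works. Let $N\ge1$ and suppose that $C_{N-1}$ exists.

*Step 1: removing a coordinate.* If the $j$th coordinate satisfies $\sigma_{m,j}\le P$ for $s<m\le t$, then

$$\|z_s-z_t\|^2\le C_{N-1}\,[L(s,t)+\kappa P\,U_j(s,t)].\tag{10}$$

Indeed, (8) remains true on $[s,t]$ if we delete that coordinate and replace $\ell_k$ by $\ell_k+\kappa Pu_{k,j}$.

*Step 2: normalized slacks.* Suppose that some $w\in\mathbf R^N_+$ satisfies

$$1\le w\cdot\sigma_m\le5\kappa\qquad\text{for }t_0<m\le n.\tag{11}$$

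Assign to each such $m$ a label $j$ with $w_j\sigma_{m,j}\ge1/N$. We claim that there are constants $B_h$, depending only on $h,N,\kappa$, such that

$$\|z_s-z_t\|^2\le B_hL(s,t)$$

whenever $t_0\le s\le t\le n$ and at most $h$ labels occur in $(s,t]$.

Take $B_0=0$. Let $h\ge1$ and $s<t$, and pick a label $j$ occurring in $(s,t]$. Let $m_1<\dots<m_r$ be its occurrences there, and put $m_0=s$. At most $h-1$ labels occur in $(m_{i-1},m_i-1]$. Adding the last step, by the triangle and Cauchy–Schwarz inequalities, we obtain

$$\|z_{m_{i-1}}-z_{m_i}\|^2\le(B_{h-1}+1)L(m_{i-1},m_i).$$

The left inequality in (9) then gives

$$\frac{U_j(m_{i-1},m_i)}{Nw_j}\le U(m_{i-1},m_i)\cdot\sigma_{m_i}\le(B_{h-1}+2)L(m_{i-1},m_i).$$

Sum over $i$ and apply (10) with $P=5\kappa/w_j$. This yields

$$\|z_s-z_{m_r}\|^2\le B'L(s,m_r),\qquad B':=C_{N-1}[1+5\kappa^2N(B_{h-1}+2)].$$

At most $h-1$ labels occur in $(m_r,t]$, so the claim holds with $B_h=B'+B_{h-1}$. In particular, (11) implies $\|z_{t_0}-z_n\|^2\le B_NL(t_0,n)$.

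*Step 3: an extremal interval.* Increasing the $\ell_k$ slightly, we may assume that they are positive. It suffices to bound

$$\Gamma:=\max_{s<t}\frac{\|z_s-z_t\|^2}{L(s,t)}$$

in terms of $N$ and $\kappa$, and we may assume $\Gamma\ge4$. After restricting to a maximizing interval and rescaling, we have $L(0,n)=1$ and $\|z_0-z_n\|^2=\Gamma$.

Let $t_0\ge1$ be the least index with $L(t_0,n)\le1/16$. For $t_0\le m\le n$, both $\|z_{t_0}-z_m\|$ and $\|z_m-z_n\|$ are at most $\sqrt\Gamma/4$. Hence

$$\Gamma/2\le\|z_0-z_m\|^2-\|z_{t_0}-z_m\|^2\le\Gamma .$$

By (9), $\Gamma/(4\kappa)\le U(0,t_0)\cdot\sigma_m\le5\Gamma/4$. Thus (11) holds with $w=4\kappa U(0,t_0)/\Gamma$. Since $L(0,t_0-1)<15/16$, Step 2 gives

$$\sqrt\Gamma\le\|z_0-z_{t_0-1}\|+\|z_{t_0-1}-z_{t_0}\|+\|z_{t_0}-z_n\|\le\sqrt{15\Gamma/16}+1+\sqrt{B_N}/4 .$$

It follows that $\Gamma\le(32+8\sqrt{B_N})^2$. □

The iterates satisfy (8) up to one additional term.

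**Lemma 2.3** *Let* H₁–H₃ *hold, let $(\beta_n)$ be nondecreasing, and let $\Phi,\Psi$ have finite slack rank at $\bar x$. There are $N\ge0$, $\kappa\ge1$, vectors $u_k,\sigma_m\in\mathbf R^N_+$ and a summable sequence $\varepsilon_k\ge\|\Delta_k\|^2$ such that, for $k<m$,*

$$u_k\cdot\sigma_m-E_{k,m}\le\|x^k-x^m\|^2-\|x^{k+1}-x^m\|^2\le\kappa\,u_k\cdot\sigma_m+E_{k,m},$$

*where $E_{k,m}:=\varepsilon_k+3\kappa\lambda_kv_m$. If both slack ranks are zero, one can take $N=0$.*

*Proof* The middle expression equals

$$2\lambda_k\langle\nabla\Omega_k(x^k),x^k-x^m\rangle-\|\Delta_k\|^2=2\lambda_kD_{\Omega_k}(x^m,x^k)+\lambda_k[v_k-V_k(x^m)]-\|\Delta_k\|^2 .$$

Apply (1) to $\Phi$ and $\Psi$ on the bounded set of iterates, with a common $\kappa$, and set

$$u_k:=2\lambda_k\big(u_\Phi(x^k),\beta_ku_\Psi(x^k)\big),\qquad\sigma_m:=\big(\sigma_\Phi(x^m),\sigma_\Psi(x^m)\big).$$

By (3) and (4),

$$(R_\Phi+\beta_kR_\Psi)(x^k,x^m)=e_k+D_\Phi(x^m,\bar x)+\beta_k\Psi(x^m)\le G_k+V_k(x^m),$$

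and $|v_k-V_k(x^m)|$ obeys the same bound. Finally, $V_k(x^m)\le v_m+\theta_k$ because $\beta_k\le\beta_m$. The result follows with $\varepsilon_k:=\|\Delta_k\|^2+3\kappa\lambda_k(G_k+\theta_k)$. □

Hypothesis H₄ serves to control the additional term.

**Lemma 2.4** *Under* H₁–H₄*, $\ \sum_k\lambda_k\sup_{m\ge k}v_m<\infty$.*

*Proof* We know that $\sum\lambda_kv_k<\infty$. Since $(\theta_n)$ is nonincreasing,

$$v_{n+1}\le V_n(x^{n+1})+2(\beta_{n+1}-\beta_n)\Psi(x^{n+1}).\tag{12}$$

*Case* (a). By (3) and (6), $\beta_n\Psi(x^{n+1})\le V_n(x^{n+1})\le v_n$. Thus (12) gives $v_{n+1}\le(\beta_{n+1}/\beta_n)^2v_n$, so that $(v_n/\beta_n^2)$ is nonincreasing.

Choose $c>0$ with $\mu_m\ge3c$ for all $m$, and let

$$J_m:=\{j\le m:\ \tau_j\ge c\tau_m,\ \beta_j\ge c\beta_m\}.$$

We have $\sum_{j\le m}\lambda_j\beta_j\ge3c\tau_m\beta_m$, and the indices outside $J_m$ contribute at most $2c\tau_m\beta_m$. Hence $\sum_{j\in J_m}\lambda_j\ge c\tau_m$. Moreover, $v_m\le c^{-2}v_j$ for $j\in J_m$. Averaging over $J_m$ gives, for $m\ge k$,

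$$v_m\le c^{-3}\sum_{j\in J_m}\frac{\lambda_jv_j}{\tau_m}\le c^{-3}\sum_{j:\ \tau_j\ge c\tau_k}\frac{\lambda_jv_j}{\tau_j}.$$

Take the supremum over $m\ge k$, multiply by $\lambda_k$ and sum over $k$. Since $\sum_{k:\,\tau_k\le\tau_j/c}\lambda_k\le\tau_j/c$, the total is at most $c^{-4}\sum_j\lambda_jv_j$.

*Case* (b). If $(\beta_n)$ is bounded, then (a) holds, so assume $\beta_n\to\infty$. Put $s:=\alpha/(\alpha-1)\in(1,2]$, and let $c$ denote varying constants. The inequality $\Psi\le\|\nabla\Psi\|\operatorname{dist}(\cdot,C)$ and the error bound give $\Psi\le c\|\nabla\Psi\|^s$ along the sequence. By (DGS), H₃ and the Lipschitz continuity of the gradients,

$$\|\nabla\Psi(x^{n+1})\|\le c\,(\|\Delta_n\|+\beta_n^{-1}).$$

Using $t^s\le\beta^{2-s}t^2+\beta^{-s}$ for $t\ge0$, we get

$$\Psi(x^{n+1})\le c\,(\beta_n^{2-s}\|\Delta_n\|^2+\beta_n^{-s}).$$

By H₁, $\beta_{n+1}-\beta_n\le2K/L_\Psi$. For large $n$, the coefficient $1/\lambda_n-L_n/2$ in (6) is at least a fixed positive multiple of $\beta_n$. As $2-s<1$, inequalities (6) and (12) give, for large $n$,

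$$v_{n+1}-v_n\le c\,(\beta_{n+1}-\beta_n)\beta_n^{-s}\le c\,(\beta_n^{1-s}-\beta_{n+1}^{1-s}).$$

Thus $\sup_{m\ge k}v_m\le v_k+c\beta_k^{-1/(\alpha-1)}$ for large $k$, which proves the claim. □

*Proof of Theorem 2.1* Weak convergence is contained in Lemma 2.1.

In case 1, $e_n\ge c\|x^n-\bar x\|^2$ for some $c>0$. Since $\sum\lambda_ne_n<\infty$ and $\sum\lambda_n=\infty$, the limit of $\|x^n-\bar x\|$ is zero.

In case 2, put $\ell_k:=\varepsilon_k+3\kappa\lambda_k\sup_{m\ge k}v_m$. This sequence is summable by Lemma 2.4. Lemmas 2.2 and 2.3 give

$$\|x^n-x^m\|^2\le C_N\sum_{n\le k<m}\ell_k\qquad\text{for all }n<m.$$

Hence $(x^n)$ is a Cauchy sequence and (2) holds.

In case 3, summing the upper bound of Lemma 2.3 gives

$$\|x^n-x^m\|^2\le\sum_{k\ge n}\varepsilon_k+3\kappa\tau_mv_m .$$

The series $\sum\lambda_m/\tau_m$ diverges, while $\sum\lambda_mv_m$ converges. So $\tau_mv_m\to0$ along a subsequence. Letting $m\to\infty$ along it, we find $\|x^n-x^{n'}\|^2\le4\sum_{k\ge n}\varepsilon_k$ for $n'\ge n$. Again $(x^n)$ is a Cauchy sequence. □

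## 3 Implementation Issues

### 3.1 Stability and Robustness

As in [1, Sect. 3.1], summable errors are harmless. Write $P_n:=I-\lambda_n\nabla\Omega_n$.

**Proposition 3.1** *Let* H₁–H₃ *hold with $X=H$, together with one of the cases 1–3 of Theorem 2.1. If $\sum_n\|x^{n+1}-P_n(x^n)\|<\infty$, then $(x^n)$ converges strongly to a point of $\mathcal S$.*

*Proof* Since $\lambda_nL_n\le2$, each $P_n$ is nonexpansive [1, Lemma 3.1]. The hypotheses are inherited by the tails of the parameter sequences. So the exact sequence started from $x^k$ at index $k$ converges strongly to a point of $\mathcal S$. It stays within $\sum_{n\ge k}\|x^{n+1}-P_n(x^n)\|$ of $(x^n)_{n\ge k}$. Letting $k\to\infty$ shows that $(x^n)$ is a Cauchy sequence with limit in the closed set $\mathcal S$. □

### 3.2 The Hypotheses and Their Verification

It is shown in [1, Sect. 3.2] that H₁ and H₃ hold for

$$\beta_n=\frac{\gamma[L_\Phi+2(K+\delta)]}{2-\gamma L_\Psi}+\gamma Kn^q,\qquad\lambda_n=\frac\gamma{\beta_n},\tag{13}$$

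where $0<\gamma<2/L_\Psi$ and $0<q\le1$. Here $\mu_n\to1-q$. Thus H₄(a) holds for every $q<1$. For $q=1$, H₄(b) holds if $\Psi$ has a Hölderian error bound of any fixed order on bounded sets. Without such a bound, Theorem 2.2(i) provides a counterexample.

We turn to the slack rank. Call a differentiable convex function $g$ *balanced* if, for every bounded set $B$, there is $M\ge1$ such that

$$D_g(y,x)\le M[D_g(y,z)+D_g(x,z)]\qquad\text{for }x,y,z\in B.$$

By relabeling the points, we obtain $D_g(x,z)\le MD_g(z,x)$, and then

$$M^{-1}D_g(y,z)-D_g(z,x)\le D_g(y,x)\le MD_g(y,z)+M^2D_g(z,x).\tag{14}$$

A *polynomial* on $H$ is a finite sum of bounded multilinear forms evaluated on the diagonal.

**Proposition 3.2**

(i) *Finite slack rank at $\bar x$ is preserved by finite sums and positive multiples, and so is slack rank zero.*

(ii) *Balanced functions have slack rank zero at every point. Even differentiable convex functions have slack rank zero at $0$.*

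(iii) *Convex polynomials are balanced. So is $\varphi\circ A$, if $A$ is a bounded linear operator and $\varphi$ is strongly convex with Lipschitz gradient on each ball.*

(iv) *Let $h:\mathbf R\to\mathbf R$ be convex and differentiable. If $g$ is continuous and affine, or if $g$ is balanced and $h$ is nondecreasing, then $h\circ g$ has finite slack rank at every point.*

(v) *Let $E=\{g_1\le0,\dots,g_J\le0\}$ be nonempty, with balanced $g_j$ that are all affine or satisfy Slater's condition. Then $\operatorname{dist}(\cdot,E)^2$ has finite slack rank at every point.*

*Proof* (i) Both $D_f$ and $R_f$ are linear in $f$, so it suffices to scale and concatenate the maps in (1).

(ii) For a balanced function, take $z=\bar x$. If $f$ is even, then

$$D_f(y,x)\le D_f(y,x)+D_f(-y,x)=2D_f(y,0)+2D_f(0,x).$$

(iii) Let $g$ have degree at most $d$ and put $f:=D_g(\cdot,z)$. The polynomial $t\mapsto f(z+tv)$ is nonnegative, and nondecreasing on $[0,1]$. By equivalence of norms on real polynomials of degree at most $d$, there is $M_d$ with $f(z+tv)\le M_df(z+v)$ for $|t|\le4$. Hence

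$$\begin{aligned}D_g(y,x)&\le D_g(y,x)+D_g(2x-y,x)\le f(y)+f(2x-y)\\&\le f(y)+\tfrac12f(z+4(x-z))+\tfrac12f(z-2(y-z))\le(1+M_d)[f(y)+f(x)].\end{aligned}$$

For $g=\varphi\circ A$, the divergence $D_g(y,x)$ is comparable to $\|A(y-x)\|^2$ on bounded sets.

(iv) For $f=h\circ g$ we have

$$D_f(y,x)=D_h(g(y),g(x))+h'(g(x))D_g(y,x),\tag{15}$$

and both terms are nonnegative. Put $a:=h'(g(x))-h'(g(\bar x))$ and $b:=g(y)-g(\bar x)$. The first term equals

$$D_h(g(y),g(\bar x))+D_h(g(\bar x),g(x))-ab .$$

It therefore lies between $[-ab]_+$ and $[-ab]_++R_f(x,y)$. Now

$$[-ab]_+=[a]_+[-b]_++[-a]_+[b]_+$$

is a sum of two products of the required form.

The second term in (15) vanishes if $g$ is affine. Otherwise, multiply (14), with $z=\bar x$, by $h'(g(x))\ge0$. This gives a third product, $M^{-1}h'(g(x))\cdot D_g(y,\bar x)$. The remainder is controlled because $h'(g(x))D_g(\bar x,x)\le D_f(\bar x,x)$.

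(v) Let $f=\frac12\operatorname{dist}(\cdot,E)^2$ and let $P$ be the projection onto $E$. Then $\nabla f(x)=x-Px=\sum_j\omega_j(x)\nabla g_j(Px)$, with $\omega_j(x)\ge0$ and $\omega_j(x)g_j(Px)=0$. Consequently

$$D_f(y,x)=\tfrac12\|\nabla f(y)-\nabla f(x)\|^2+\sum_j\omega_j(x)[-g_j(Py)]+\sum_j\omega_j(x)D_{g_j}(Py,Px).$$

All terms are nonnegative. Applying this formula to the three divergences in $R_f$, we see that the first term is at most $2R_f(x,y)$ and that $\sum_j\omega_j(x)D_{g_j}(P\bar x,Px)\le R_f(x,y)$. The first sum already has the required form. For the second, use (14) at the points $Px,Py,P\bar x$. □

No growth or algebraic assumption is made on $h$ in (iv). It may be arbitrarily flat near its minimizers.

### 3.3 The Regularity of Φ and Ψ

Polynomials of degree above two do not have globally Lipschitz gradients. Small steps take care of this.

**Proposition 3.3** *Let $\nabla\Phi$ and $\nabla\Psi$ be Lipschitz on bounded sets. Let $\beta_n=3+n^q$ with $0<q\le1$, and suppose that $\sum\theta_n/\beta_n<\infty$. For every $x^1$ and all sufficiently small $\gamma>0$, the steps $\lambda_n=\gamma/\beta_n$ keep the iterates in a ball $X$ for which* H₁–H₃ *hold.*

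*Proof* Put $\rho^2:=\|x^1-\bar x\|^2+\sum\theta_n/\beta_n$. Let $L_\Phi,L_\Psi$ be Lipschitz constants on the closed ball $X$ with center $\bar x$ and radius $2\rho+\|p\|$. Take $\gamma\le\min\{1,(L_\Phi+L_\Psi)^{-1}\}$. Then $\lambda_nL_n\le1$, and H₁–H₃ hold with $K=\delta=1/\gamma$.

Suppose that $\|x^n-\bar x\|\le\rho$. Then $\|\Delta_n\|\le\rho+\|p\|$, so $x^{n+1}\in X$. By (3), (4) and (6), $\|\Delta_n\|^2\le\lambda_nv_n\le\lambda_nG_n$. Hence (5) gives $\|x^{n+1}-\bar x\|^2\le\|x^n-\bar x\|^2+\lambda_n\theta_n$. By induction, all iterates are within $\rho$ of $\bar x$. □

## 4 Examples

### 4.1 Linear Equations and Convex Inequalities

Let $A$ be a bounded linear operator between Hilbert spaces, whose range need not be closed. Consider

$$\min\{\Phi(x):\ Ax=b,\ g_j(x)\le0\text{ for }j=1,\dots,J\},$$

and take $\Psi(x)=\frac12\|Ax-b\|^2+\frac12\sum_j[g_j(x)]_+^2$.

**Corollary 4.1** *Let the $g_j$ be balanced, and let $\Phi$ be a finite sum of functions from Proposition 3.2(iii)–(v). Suppose that $\nabla\Phi$ and the $\nabla g_j$ are Lipschitz on bounded sets, and that the problem has a Karush–Kuhn–Tucker point. Let $\beta_n=3+n^q$ with $\frac12<q<1$, and $\lambda_n=\gamma/\beta_n$. For every $x^1$ and all sufficiently small $\gamma>0$,* (DGS) *converges strongly to a solution and* (2) *holds.*

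*Proof* At a Karush–Kuhn–Tucker point $\bar x$, write $p=A^*\omega_0+\sum_j\omega_j\nabla g_j(\bar x)$, with $\omega_j\ge0$ and $\omega_jg_j(\bar x)=0$ for $j\ge1$. Then

$$\langle p,x-\bar x\rangle\le\langle\omega_0,Ax-b\rangle+\sum_j\omega_j[g_j(x)]_+ .$$

Hence $\theta_n\le2(\|\omega_0\|^2+\sum_j\omega_j^2)/\beta_n$, and $\sum\theta_n/\beta_n<\infty$. Since $\mu_n\to1-q>0$, Propositions 3.2 and 3.3 and Theorem 2.1 apply. □

### 4.2 Relaxed Feasibility and Quadratic Problems

Proposition 3.2(v) covers the relaxed feasibility penalty $\frac12\sum_mw_m\operatorname{dist}(\cdot,C_m)^2$ when the sets are, for instance, polyhedra or solid ellipsoids.

For the distance between affine subspaces and for the Stokes problem in [1, Sects. 4.3 and 4.5], both functions are quadratic. Case 3 of Theorem 2.1 gives strong convergence under H₁–H₃ for every nondecreasing $(\beta_n)$. For the Stokes problem this includes the pressures, whereas [1] obtains it for the velocities.

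### 4.3 A Test for the Failure of Strong Convergence

Let $(y_r)_{r\ge1}$ be orthonormal, $m_r:=10^{4+2r}$ and $h_r:=\pi/(2m_r)$. Order the pairs $k=(r,i)$, $0\le i\le m_r$, lexicographically and identify them with $1,2,\dots$. We say that $k=(r,i)$ belongs to *stage* $r$, and put

$$\phi_k:=ih_r,\qquad\zeta_k:=\cos\phi_k\,y_r+\sin\phi_k\,y_{r+1},\qquad d_k:=\sin\phi_k\,y_r-\cos\phi_k\,y_{r+1}.$$

**Lemma 4.1** *Let $\Phi,\Psi\ge0$ vanish at $0$, and let $\nabla\Omega_n$ be $\lambda_n^{-1}$-Lipschitz on $H$. Let $I_1,I_2,\dots$ be consecutive finite intervals partitioning the positive integers, and let $I_0=\emptyset$. Suppose that numbers $0<T_k\le\sum_{n\in I_k}\lambda_n$ and vectors $z_k$ satisfy:*

- (A) $\sum_k\|z_k-\zeta_k\|\le1/10$;
- (B) $\sum_k\sum_{n\in I_{k-1}\cup I_k}\lambda_n\Omega_n(4z_k)\le1$;
- (C) $\langle d_k,x\rangle\le10\sqrt{T_k\Omega_n(x)}+1/m_r$ *for $k$ in stage $r$, $n\in I_k$ and $\|x\|\le1$.*

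*Then the sequence generated by* (DGS) *from $x^1=y_1$ does not converge strongly.*

*Proof* Take $\bar x=0$, so that $p=0$ and $e_n=\langle\nabla\Omega_n(x^n),x^n\rangle\ge\Omega_n(x^n)$. Cocoercivity of Lipschitz gradients of convex functions [17] gives $\lambda_n\|\nabla\Omega_n(x^n)\|^2\le e_n$. Hence $\|x^{n+1}\|^2\le\|x^n\|^2-\lambda_ne_n$, so $\|x^n\|\le1$ and $\sum\lambda_ne_n\le1$.

Put $\eta_k:=\sum_{n\in I_k}\lambda_ne_n$. Choose $t_k\in I_k$ with $T_k\Omega_{t_k}(x^{t_k})\le\eta_k$, and let $t_0=1$. We follow the product $\langle x^n,z_k\rangle$ for $t_{k-1}\le n\le t_k$, and replace $z_k$ by $z_{k+1}$ at time $t_k$.

By convexity, $4\langle\nabla\Omega_n(x^n),z_k\rangle\le\Omega_n(4z_k)+e_n$. In view of (B), the iterations lower the product by at most $1/2$ in total.

If $i=m_r$, then $\zeta_{k+1}=\zeta_k$. Otherwise $\zeta_{k+1}=\cos h_r\,\zeta_k-\sin h_r\,d_k$, and (C) gives

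$$\langle x^{t_k},\zeta_k-\zeta_{k+1}\rangle\le h_r^2/2+h_r(10\sqrt{\eta_k}+1/m_r).$$

By the Cauchy–Schwarz inequality, these bounds add up to at most $16/\sqrt{m_r}$ in stage $r$, and to less than $1/20$ over all stages. By (A), the differences $z_k-\zeta_k$ account for at most $1/5$ more, including the initial one. Since $\langle x^1,\zeta_1\rangle=1$,

$$\langle x^{t_k},z_k\rangle\ge1-\tfrac12-\tfrac1{20}-\tfrac15=\tfrac14\qquad\text{for all }k.$$

As $z_k\rightharpoonup0$, this excludes strong convergence. □

In both constructions below $p=0$, so H₂ holds trivially.

### 4.4 A Quadratic Program with Fast Penalization

*Proof of Theorem 2.2(i)* Multiplying $(\lambda_n)$ and $(\beta_n)$ by constants leaves $\mu_n$ unchanged, and amounts to multiplying $\Phi$ and $\Psi$ by constants. By H₁, the sequence $\lambda_n(1+\beta_n)$ is bounded. We may thus assume that $\beta_1=1$ and $\lambda_n(1+\beta_n)\le1$, and look for functions with $\frac12$-Lipschitz gradients. If the factor applied to $(\lambda_n)$ is small enough, undoing the scaling gives the prescribed Lipschitz constants.

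*The construction.* Label an orthonormal basis of $H$ as $\{y_r\}\cup\{y_r'\}\cup\{w_k\}$. For $k$ in stage $r$, put

$$\nu_k:=m_r^2\cos\phi_k\,y'_r-\sin\phi_k\,y_r,\qquad W_r:=m_r^2y_r'-y_{r+1}.$$

Then

$$d_k=\cos\phi_k\,W_r-\nu_k,\qquad W_r=\nu_{(r,0)}+\nu_{(r+1,m_{r+1})}.\tag{16}$$

Fix $c_r>0$ such that $\sum_rc_r\|W_r\|\le1$ and $\sum_{j>r}c_j\|W_j\|\le c_r/m_r$ for all $r$. Let $a_0$ and $a_1$ be the sums of $c_rW_r$ over even and odd $r$, respectively.

For $k=(r,i)$ put $T_k:=2^{m_r-i}\Lambda_r$, where the numbers $\Lambda_r\ge1$ are chosen below. Let $I_k$ be the shortest interval following $I_{k-1}$ on which the steps add up to at least $T_k$. Their sum is then at most $2T_k$. Let $n_k:=\min I_k$, and define

$$\Phi(x):=\frac1{16}\sum_k\Big\langle\frac{\nu_k}{\sqrt{T_k}}-w_k,x\Big\rangle^2,\qquad\Psi(x):=\frac1{16}\Big(\sum_k\frac{\langle w_k,x\rangle^2}{\beta_{n_k}}+[\langle a_0,x\rangle]_+^2+[\langle a_1,x\rangle]_+^2\Big).$$

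Since $(\beta_n)$ is nondecreasing and $(s-t)^2+t^2\ge s^2/2$,

$$|\langle\nu_k,x\rangle|\le6\sqrt{T_k\Omega_n(x)}\quad\text{for }n\ge n_k,\qquad\langle a_0,x\rangle,\ \langle a_1,x\rangle\le4\sqrt{\Omega_n(x)}.\tag{17}$$

Write $c_rW_r$ as $a_0$ or $a_1$ minus the other terms $c_jW_j$ of the same parity. By (16), the terms with $j\le r-2$ involve only vectors $\nu_l$ from stages before $r$, to which (17) applies. The terms with $j>r$ have total norm at most $c_r/m_r$. Hence, for $k$ in stage $r$, $n\in I_k$ and $\|x\|\le1$,

$$\langle W_r,x\rangle\le M_r\sqrt{\Omega_n(x)}+1/m_r,\tag{18}$$

where $M_r$ depends on $\Lambda_1,\dots,\Lambda_{r-1}$ but not on the later $\Lambda_j$.

Now choose the $\Lambda_r$ successively, so large that $\Lambda_r\ge M_r^2$ and

$$\sum_{k\text{ in stage }r}\frac{1+\|\nu_k\|^2+\mu_{n_k}\tau_{n_k}}{T_k}\le\frac1{2m_r^4}.\tag{19}$$

This is possible because, in stage $r$, $T_k\ge\Lambda_r$ and $\tau_{n_k}=O(\Lambda_r)$ as $\Lambda_r\to\infty$, while $\mu_n\tau_n=o(\tau_n)$.

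By (19), the operator $x\mapsto(\langle\nu_k/\sqrt{T_k}-w_k,x\rangle)_k$ has norm at most $2$. Also $\|a_0\|,\|a_1\|\le1$ and $\beta_{n_k}\ge1$. So both gradients are $\frac12$-Lipschitz.

*Verification of* (A)–(C). Condition (C) follows from (16)–(18). For $k=(r,i)$ define

$$\hat z_k:=\zeta_k+m_r^{-2}\sin\phi_k\,y_r',\qquad z_k:=\hat z_k+\sum_{l>k}\frac{\langle\nu_l,\hat z_k\rangle}{\sqrt{T_l}}\,w_l .$$

The product $\langle\nu_l,\hat z_k\rangle$ equals $\sin(\phi_k-\phi_l)$ for $l$ in stage $r$, equals $-\sin\phi_l\sin\phi_k$ for $l$ in stage $r+1$, and vanishes otherwise. By (19), $\|z_k-\zeta_k\|\le2m_r^{-2}$, which gives (A).

For (B), first note that $\Phi(4z_k)=0$ if $i=0$. If $i\ge1$, then

$$\Phi(4z_k)=\sum_{j=1}^i\frac{\sin^2(jh_r)}{2^jT_k}\le\frac{6h_r^2}{T_k},\qquad\sum_{n\in I_{k-1}\cup I_k}\lambda_n\le6T_k .$$

So $\Phi$ contributes at most $36\sum_rm_rh_r^2<1/2$.

Next, $\langle W_j,z_k\rangle$ equals $-\cos\phi_k$ for $j=r-1$ and vanishes for all other $j$. Both inequality constraints therefore hold at $z_k$, and

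$$\Psi(4z_k)\le\sum_{l>k}\frac1{T_l\beta_{n_l}}.$$

Each $n$ occurs in at most two of the sets $I_{k-1}\cup I_k$. Hence the terms $\beta_n\Psi$ contribute at most

$$2\sum_l\frac1{T_l\beta_{n_l}}\sum_{n\le n_l}\lambda_n\beta_n=2\sum_l\frac{\mu_{n_l}\tau_{n_l}}{T_l}<\frac12 .$$

Thus (B) holds, and Lemma 4.1 applies. □

### 4.5 A Convex Function of Two Linear Forms

*Proof of Theorem 2.2(ii)* Let $(y_r)$ be an orthonormal basis. Fix $c_r>0$ with $\sum_{j>r}c_j\le c_r/(8m_r)$. Let $a_0$ and $a_1$ be the sums of $c_ry_r$ over even and odd $r$, and read their indices modulo $2$. For $k=(r,i)$ put

$$b_k:=\sin\phi_k\,\frac{a_r}{c_r}-\cos\phi_k\,\frac{a_{r+1}}{c_{r+1}}.$$

Let $I_k$ have $T_k:=2^i\Lambda_r$ elements, with positive integers $\Lambda_r$ chosen below. Let $N_r$ be the total length of the intervals in stages $1,\dots,r$, and $N_0:=0$. Define

$$\Phi(x):=\sum_r\frac{\langle y_r,x\rangle^2}{m_rN_r}+\sum_r\ \sum_{k\text{ in stage }r}\frac1{T_k}\Big[\langle b_k,x\rangle-\frac1{2m_r}\Big]_+^2 .$$

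The first sum is the quadratic form $Q$. The second is a convex function of $\langle a_0,x\rangle$ and $\langle a_1,x\rangle$.

The vector $b_k-d_k$ is a combination of $y_1,\dots,y_{r-1}$ plus a vector of norm at most $1/(2m_r)$. It is orthogonal to $y_r$ and $y_{r+1}$. Since $|\langle y_j,x\rangle|\le\sqrt{m_jN_j\Phi(x)}$, we get, for $\|x\|\le1$,

$$\langle d_k,x\rangle\le(\sqrt{T_k}+M_r)\sqrt{\Phi(x)}+1/m_r,$$

where $M_r$ does not depend on $\Lambda_j$ for $j\ge r$. Choose successively $\Lambda_r\ge\max\{N_{r-1},M_r^2\}$ so large that

$$(1+N_{r-1})\sum_{k\text{ in stage }r}\frac{\|b_k\|^2}{T_k}\le\frac1{m_r}.\tag{20}$$

Then (C) holds, $(T_k)$ is nondecreasing, and $\nabla\Phi$ is $\frac14$-Lipschitz. Hypotheses H₁–H₄ hold with $L_\Phi=L_\Psi=K=\delta=\frac14$ and $\mu_n=1$.

Take $z_k=\zeta_k$, so that (A) is trivial. To check (B), let $k$ be in stage $r$. We sort the terms of $\Phi(4\zeta_k)$, writing $j$ for the stage of the index $l$ of $b_l$.

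- If $j<r$, then $\langle b_l,4\zeta_k\rangle\le4(c_r+c_{r+1})/c_j\le1/(2m_j)$, and the term vanishes.
- If $j=r$, then $\langle b_l,\zeta_k\rangle=\sin(\phi_l-\phi_k)$, which is positive only for $l>k$. These terms add up to at most $96h_r^2/T_k$, and to zero if $i=m_r$. As $|I_{k-1}\cup I_k|\le2T_k$, they contribute at most $192m_rh_r^2\le500/m_r$ over stage $r$.
- For a fixed $j$, the terms with $r<j$ contribute at most $32/m_j$ altogether, by (20).
- The quadratic term in $y_j$ is nonzero only for $r\in\{j-1,j\}$, and contributes at most $32/m_j$.

The total is at most $564\sum_r1/m_r<1$, so Lemma 4.1 applies. □

## 5 Concluding Remarks

Under H₁–H₄, the diagonal gradient scheme converges in norm, with finite quadratic variation, for all data of finite slack rank. For the parameter rule (13), this covers every $q<1$. At $q=1$, strong convergence persists for slack rank zero or under a Hölderian error bound, and can fail otherwise.

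Two questions are left open. Our results do not decide the general finite-rank case when $\liminf\mu_n=0<\limsup\mu_n$. Also, the example in Theorem 2.2(i) is shown to satisfy the summability hypothesis only at $p$. We do not know whether H₄ can be dropped when that hypothesis is imposed on all normal vectors to $C$.
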